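\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\def\Ex{{\mathbf E}}
\def\Pr{{\mathbf P}}

\title{\LARGE \bf On Trusted News for Many Social Identities:\\ Equilibrium and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebbar and Langbort modeled a news source that maximizes accuracy while keeping the trust of readers who care about the status of their social group. They solved this Stackelberg game for two identities, a uniform prior, one receiver per identity and a common ordering of the identity parameters, and estimated the relevant parameters by noiseless bisection. We remove all four restrictions from the equilibrium analysis. For $K$ identities, any full-support prior and any finite audience, the error rates that can be trusted form an explicit polygon.

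If all receivers presume guilt in the absence of news, each identity demands a quota of the good news, and trusted news can improve on silence exactly when the quotas sum to at most one. In that regime, all quotas can be estimated to total error $\delta$ from $(1+o(1))\ln K/\ln\ln K+2\log_2(1/\delta)+O(1)$ public announcements, each answered by one bit per identity. This is optimal up to a constant factor, and the constant in the first term is sharp. If replies are flipped independently at a fixed rate below one half, the optimal number becomes $\Theta(\log(K/\delta))$.
\end{abstract}

\section{INTRODUCTION}

According to Social Identity Theory \cite{Tajfel79}, people draw part of their self-regard from how their own group compares with others. A news report therefore carries both evidence and a gain or loss in status. Identity has long had a place in economic models \cite{Akerlof00,Shayo09}, and it has been put forward as an explanation of belief in false political news \cite{Bavel18}. Its effect on the choice of media is studied in \cite{Herrera22}, and the response of media to biased readers in \cite{Mullainathan05}.

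Our starting point is the model of Hebbar and Langbort \cite{HL22}. A sender commits to a way of reporting on a politician and seeks the highest accuracy at which every receiver still believes the reports. Their equilibrium characterization \cite[Prop.~3.2, Cor.~3.3]{HL22} assumes two identities, a uniform prior, one receiver per identity, and that both receivers rank the in-group and out-group terms of their utility in the same order. Their estimation theorem \cite[Thm.~5.1]{HL22} finds each of two parameters by a separate bisection, given exact replies and an a priori bound $M$. Heterogeneous populations and noisy replies are left as open directions. We know of no later work that settles them in this model.

We strengthen both results. Theorem~\ref{thm:region} reduces the game to a planar problem with none of the four restrictions. For audiences that presume guilt, a class containing the one solved in \cite{HL22}, Theorem~\ref{thm:quota} gives the exact threshold at which trusted news collapses and a criterion for when the sender should cover up bad news. Proposition~\ref{prop:mixed} solves the original game in closed form when the orderings disagree. For audiences that presume guilt, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the number of announcements needed for estimation, with and without noise. Separate bisections would need a number linear in $K$. With exact replies the true dependence is $\ln K/\ln\ln K$.

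The belief constraints are the obedience constraints of Bayesian persuasion \cite{Kamenica11}. Communication with several audiences is studied in \cite{Farrell89}, and persuasion toward unanimous consent in \cite{Bardhi18}. Learning to persuade an unknown receiver is studied from the standpoint of regret in \cite{Bacchiocchi24,Pan26}. Closer to our estimation problem, Choo, Goldberg and Teh \cite{Choo26} seek a unanimously acceptable lottery through accept/reject queries to individual agents, and Verma et al.\ \cite{Verma19} search for unknown thresholds under a shared resource budget in order to minimize regret. We count public announcements instead. Our proofs use several standard ideas: supply and demand conditions for flows \cite{Gale57}, search by doubling \cite{Bentley76}, random walks that correct noisy comparisons \cite{Feige94}, and a size-biased change of measure \cite{Lyons95}.

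Section~\ref{sec:model} sets up the model and Section~\ref{sec:game} solves the game. Section~\ref{sec:analytic} draws out some consequences, and Section~\ref{sec:exploit} treats estimation. Proofs are in the Appendix.

\section{The Model}\label{sec:model}

The source has a state $X\in\{0,1\}$ and a type $\theta\in\{1,\dots,K\}$, where $K\ge2$. As in \cite{HL22}, one may picture a politician from party $\theta$ who is corrupt if $X=1$ and honest if $X=0$. The prior is common knowledge and is given by
\begin{gather*}
h_i=\Pr(X=0,\theta=i)>0,\\
c_i=\Pr(X=1,\theta=i)>0.
\end{gather*}
Put $H=\sum_ih_i$, $C=\sum_ic_i$ and $p_i=h_i+c_i$.

The sender publicly commits to a randomized \emph{encoding} of $(X,\theta)$ into a message $Y\in\{a,b\}$, where $a$ accuses and $b$ acquits. An encoding is determined by the numbers
\begin{align*}
z_i&=\Pr(X=0,\theta=i,Y=b)\in[0,h_i],\\
f_i&=\Pr(X=1,\theta=i,Y=b)\in[0,c_i].
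\end{align*}
We write $y_i=z_i+f_i$. The totals $Z=\sum_iz_i$ and $P=\sum_if_i$ are the probabilities of a true and of a false acquittal. \emph{Silence} is the encoding that always sends $a$.

\subsection{Receiver Utility}

Each identity $i$ has a finite nonempty set $R_i$ of receivers. Receiver $r\in R_i$ has nonnegative parameters $\lambda_a^r,\lambda_s^r,\Delta_I^r,\Delta_O^r$, and her utility from the estimate $\hat x$ is
\[
\lambda_a^r\mathbf 1_{\hat x=x}-\lambda_s^r\big(\Delta_I^r\mathbf 1_{\hat x=1,\,\theta=i}+\Delta_O^r\mathbf 1_{\hat x=0,\,\theta\ne i}\big).
\]
She values accuracy, and she dislikes both condemning her own side and clearing another. She \emph{believes} an encoding if $\hat x=1$ is a best response to $a$ and $\hat x=0$ is a best response to $b$. A message that is never sent imposes no condition. We take $\lambda_s^r(\Delta_I^r+\Delta_O^r)>0$.\footnote{Any other receiver either believes every encoding or believes exactly those with accuracy at least $\max\{H,C\}$. She can be removed, and this condition checked at the optimum.}

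\subsection{Sender Utility}

An encoding is \emph{trusted} if every receiver believes it. Its accuracy is then $C+G$, where
\[
G=Z-P
\]
is its gain over silence. The sender maximizes $G$ over trusted encodings, and $G^*$ denotes the maximum when one exists. For $K=2$, a uniform prior and $|R_i|=1$, this is the program of \cite{HL22}. Their variables are $n_i=4z_i$ and $m_i=1-4f_i$, and their quality of information is $Q=2+4G$.

\section{Game Over the Information Channel}\label{sec:game}

\subsection{Receiver Best Response}

For $r\in R_i$ define
\begin{gather*}
\tau_r=\frac{\lambda_s^r\Delta_O^r-\lambda_a^r}{\lambda_s^r(\Delta_I^r+\Delta_O^r)},\qquad
\omega_r=\frac{\lambda_s^r\Delta_O^r+\lambda_a^r}{\lambda_s^r(\Delta_I^r+\Delta_O^r)},\\
\kappa_r=(p_i-\tau_rH-\omega_rC)^+,
\end{gather*}
where $u^+=\max\{u,0\}$. Note that $\tau_r\le\min\{1,\omega_r\}$ and $\omega_r\ge0$.

\begin{lem}\label{lem:belief}
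Receiver $r\in R_i$ believes an encoding if and only if
\begin{equation}\label{eq:belief}
y_i\ge\tau_rZ+\omega_rP+\kappa_r.
\end{equation}
\end{lem}

Thus a receiver asks that enough of the good news be about her own side, and the amount depends on the encoding only through $(Z,P)$. The \emph{demand} of identity $i$ is
\[
D_i(Z,P)=\max_{r\in R_i}\,(\tau_rZ+\omega_rP+\kappa_r)^+.
\]

\subsection{Sender Optimal Strategy}

Our first theorem needs no further assumption.

\begin{thm}\label{thm:region}
A pair $(Z,P)\in[0,H]\times[0,C]$ arises from a trusted encoding if and only if the demands $D_i=D_i(Z,P)$ satisfy
\begin{subequations}\label{eq:region}
\begin{gather}
D_i\le p_i\ \ \forall i,\qquad \textstyle\sum_iD_i\le Z+P,\label{eq:region1}\\
\textstyle\sum_i(D_i-h_i)^+\le P,\quad\sum_i(D_i-c_i)^+\le Z.\label{eq:region2}
\end{gather}
\end{subequations}
These pairs form a possibly empty convex polygon, and $G^*$ is the maximum of $Z-P$ over it.
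\end{thm}

The proof constructs an encoding for every point of the polygon. The same polygon therefore serves any sender whose objective depends only on the joint law of $(X,Y)$, such as one who weighs the two kinds of error differently.

\subsection{Equilibrium for a Suspicious Audience}

\begin{assum}[Suspicious audience]\label{ass:susp}
Every receiver has $\kappa_r=0$. Equivalently, $\hat x=1$ is a best response for everyone in the absence of news.
\end{assum}

Under a uniform prior this reads $(K-1)\Delta_O^r\ge\Delta_I^r$. For every $K$ it then follows from the assumption $\Delta_O^r\ge\Delta_I^r$ made in \cite{HL22}. Define the \emph{quota} of identity $i$ and the total quota by
\[
\sigma_i=\max_{r\in R_i}\tau_r^+\in[0,1],\qquad S=\sum_i\sigma_i,
\]
and let $G_0=\min\{H,\min_ih_i/\sigma_i\}$, with $h_i/0=\infty$.

\begin{thm}\label{thm:quota}
Let Assumption~\ref{ass:susp} hold.

(a) If $S>1$, silence is the only trusted encoding. If $S\le1$, the largest gain of a trusted encoding with $P=0$ is $G_0>0$. It is attained by $f=0$ and any $z$ with
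\begin{equation}\label{eq:optz}
\sigma_iG_0\le z_i\le h_i,\qquad\textstyle\sum_iz_i=G_0.
\end{equation}

(b) Suppose $S\le1$ and $G_0<H$. Let $\mathcal B=\{i:h_i=\sigma_iG_0\}$. For $i\in\mathcal B$, let $t_i$ be the largest value of $\Delta_O^r/(\Delta_I^r+\Delta_O^r)$ among $r\in R_i$ with $\tau_r=\sigma_i$. If $\sum_{i\in\mathcal B}t_i\ge\frac12$, then $G^*=G_0$. If $\sum_{i\in\mathcal B}t_i<\frac12$ and $S<1$, then $G^*>G_0$, so every optimal encoding sometimes acquits a corrupt source.
\end{thm}

If $G_0=H$ and $S\le1$, the truth itself is trusted. Otherwise $\mathcal B$ is nonempty, and $\Delta_O^r\ge\Delta_I^r$ gives $t_i\ge\frac12$. We obtain

\begin{cor}\label{cor:closed}
Under Assumption~\ref{ass:susp}, if $\Delta_O^r\ge\Delta_I^r$ for all $r$, then
\[
G^*=\begin{cases}\min\{H,\ \min_ih_i/\sigma_i\}&S\le1,\\0&S>1.\end{cases}
\]
\end{cor}

The characterization in \cite{HL22} is the case $K=2$, $h_i=c_i=\frac14$, $|R_i|=1$. When their parameters $k_A,k_B$ are positive, $\sigma_A=1/(1+k_A)$ and $\sigma_B=k_B/(1+k_B)$, so $S\le1$ becomes $k_B\le k_A$.

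\subsection{Two Identities With Opposite Orderings}

We now complete the solution of the original game, with identities $A,B$, one receiver each and a uniform prior. By Lemma~\ref{lem:belief}, receiver $r$ believes the truthful encoding exactly when $\tau_r\le\frac12\le\omega_r$. If both do, it is optimal.

Exchanging the two states, the two messages and the two source types maps $(\tau_r,\omega_r)$ to $(1-\omega_r,1-\tau_r)$ and $(m_A,m_B,n_A,n_B)$ to $(n_B,n_A,m_B,m_A)$. Using this symmetry and renaming the identities, we may assume $\tau_A>\frac12$ in all remaining cases. This forces $\Delta_O^A>\Delta_I^A$. If $\Delta_O^B\ge\Delta_I^B$, Corollary~\ref{cor:closed} applies. One case is left.

\begin{prop}\label{prop:mixed}
In the original game let $\tau_A>\frac12$ and $\Delta_O^B<\Delta_I^B$. Put
\begin{align*}
\alpha&=(1-\tau_B)(2\tau_A-1)-\tau_A(2\omega_B-1),\\
\beta&=(1-\omega_A)(1-\tau_B)-\tau_A\omega_B.
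\end{align*}
If $\alpha>0\ge\beta$, no encoding is trusted. Otherwise let $\phi^*=0$ if $\alpha\le0$ and $\phi^*=\alpha/\beta$ if $\alpha>0$, and let
\[
\psi^*=\big(2\tau_A-1-(1-\omega_A)\phi^*\big)/\tau_A.
\]
If $(\phi^*,\psi^*)\in[0,1]^2$, an optimal encoding is
\[
(m_A,m_B,n_A,n_B)=(1-\phi^*,\,1,\,1,\,1-\psi^*).
\]
If not, no encoding is trusted.
\end{prop}

\section{Analytical Consequences}\label{sec:analytic}

For a suspicious audience, whether trusted news can improve on silence depends on the single number $S$. Trust is lost abruptly: the gain is at least $\min_ih_i$ when $S\le1$ and is zero when $S>1$. Since quotas add up, a society can cross the threshold merely by splitting into more groups.

\begin{exmp}
Take a uniform prior and give every receiver $\lambda_a=\lambda_s=1$ and $\Delta_I=\Delta_O=4$, so that $\sigma_i=\frac38$. With two identities the truth is trusted. With three, only silence is.
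\end{exmp}

In the setting of \cite{HL22}, corruption is always reported truthfully. Theorem~\ref{thm:quota}(b) shows where this property ends. With opposite orderings the sender may even need both kinds of lie at once.

\begin{exmp}
In the original game take all $\lambda$'s equal to $1$, $(\Delta_I^A,\Delta_O^A)=(6,10)$ and $(\Delta_I^B,\Delta_O^B)=(\frac32,0)$. Then $\alpha=\frac1{48}$, $\beta=\frac7{48}$ and $\phi^*=\psi^*=\frac17$. The sender clears one in seven corrupt politicians of party $A$ and accuses one in seven honest politicians of party $B$.
\end{exmp}

The monotonicity in the weights asserted in \cite[Claim~4.2]{HL22} extends to every audience, once accuracy is measured against the best uninformed guess.

\begin{prop}\label{prop:mono}
Let $V=(C+G^*-\max\{H,C\})^+$, with $V=0$ if no encoding is trusted. Then $V$ is nondecreasing in each $\lambda_a^r$ and nonincreasing in each $\lambda_s^r$.
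\end{prop}

The third part of that claim, that quality rises with $\Delta_O-\Delta_I$, does not hold as stated. Raising $\Delta_O^r$ or lowering $\Delta_I^r$ can only raise a quota. For instance, in the original game with all other parameters equal to $1$, raising $\Delta_O^A$ from $3$ to $5$ lowers $Q$ from $4$ to $3.5$.

\section{Learning the Audience}\label{sec:exploit}

In this section Assumption~\ref{ass:susp} holds. The sender knows the prior but not the receivers' parameters.

\subsection{Public Announcements}

We adapt the thought experiment of \cite{HL22}. In each \emph{round} the sender announces one encoding. Each identity returns one bit: it \emph{accepts} if all its receivers believe the encoding, and \emph{refuses} otherwise. Replies are \emph{$\nu$-noisy} if each bit is flipped independently with a known probability $\nu\in(0,\frac12)$.

A \emph{$\delta$-estimate} is a vector $\hat\sigma$ with
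\[
\hat\sigma_i\ge\sigma_i\ \ \forall i,\qquad\textstyle\sum_i(\hat\sigma_i-\sigma_i)\le\delta.
\]
The error is one-sided because an underestimate can cost the sender her audience. If $\sum_i\hat\sigma_i\le1$, the encoding (\ref{eq:optz}) computed from $\hat\sigma$ is trusted. Quotas lie in $[0,1]$, so no bound $M$ is needed on this scale.

For a probability vector $w$, announce $f=0$ and $z=(\min_jh_j)\,w$. By Lemma~\ref{lem:belief}, identity $i$ accepts exactly when $\sigma_i\le w_i$. The obstacle to running $K$ bisections side by side is that the $w_i$ must sum to one. To \emph{test} a vector $x\in[0,1]^K$ means to obtain a reply to the comparison $\sigma_i\le x_i$ for every $i$. Write $|x|=\sum_ix_i$.

\begin{lem}\label{lem:test}
A test of $x$ takes one round if $|x|=1$, two rounds if $|x|\le\frac32$, and at most $\max\{2,2|x|\}$ rounds in general.
\end{lem}

\subsection{Estimating the Quotas}

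Algorithm~\ref{alg:est} first finds crude upper bounds. Since $S\le1$ leaves room for only a few large quotas, the budget can be concentrated on a rapidly shrinking set of identities. The algorithm then tightens the bounds until their total is constant, after which parallel bisection is cheap. Let
\[
\Psi=\max\{j\in\mathbb N:(j/2)^j\le K\}=(1+o(1))\frac{\ln K}{\ln\ln K}.
\]

\begin{algorithm}
\caption{Estimating all quotas from exact replies}\label{alg:est}
\begin{algorithmic}[1]
\STATE \textit{Screening.} Set $A_0=\{1,\dots,K\}$, $x_0=1/K$, $j=0$.
\WHILE{$A_j\ne\emptyset$}
\STATE Test the vector equal to $x_j$ on $A_j$ and $0$ elsewhere.
\STATE Set $u_i=x_j$ for each $i\in A_j$ that accepts. Let $A_{j+1}$ be the rest of $A_j$.
\STATE If $A_{j+1}\neq\emptyset$, set $x_{j+1}=\min\{1,\max\{2x_j,1/|A_{j+1}|\}\}$.
\STATE Increase $j$ by one.
\ENDWHILE
\STATE Set $v=u/|u|$.
\STATE \textit{Doubling.} Test $v$ and replace $v_i$ by $\min\{1,2v_i\}$ for each $i$ that refuses. Repeat until all accept.
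\STATE \textit{Bisection.} Bisect the intervals $[0,v_i]$, testing all midpoints together, until their lengths sum to at most $\delta$.
\RETURN the vector $\hat\sigma$ of upper endpoints.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:susp} hold, $0<\delta\le\frac18$ and $0<\eta\le\frac13$.

(a) With exact replies, Algorithm~\ref{alg:est} returns a $\delta$-estimate. If $S\le1$, it uses at most
\[
\Psi+6\log_2\Psi+2\log_2(1/\delta)+40
\]
rounds. Hence a run that exceeds this bound can be stopped, and certifies that $S>1$.

(b) With $\nu$-noisy replies and $S\le1$, a $\delta$-estimate can be found with probability at least $1-\eta$ in $O_\nu\big(\log\frac K{\delta\eta}\big)$ rounds.
\end{thm}

For two identities, part (a) has the same leading term $2\log_2(1/\delta)$ as the two bisections of \cite{HL22}. The improvement is that this term does not grow with $K$. Both parts are optimal up to constant factors, even against randomized procedures that announce arbitrary encodings.

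\begin{thm}\label{thm:lower}
Let $0<\delta\le\frac18$ and $0<\eta\le\frac13$, and let the prior be uniform. Suppose a randomized procedure uses at most $T$ rounds and returns a $\delta$-estimate with probability at least $1-\eta$ for every audience with $|R_i|=1$, $\Delta_O^r\ge\Delta_I^r$ and $S\le\frac12$.

(a) With exact replies, $T\ge\log_2\frac1{6\delta}$, and for $K\ge3$,
\begin{equation}\label{eq:lower}
T\ge\frac{\ln K}{\ln(2+200\ln K)}-1=(1-o(1))\frac{\ln K}{\ln\ln K}.
\end{equation}
The bound (\ref{eq:lower}) also holds if the procedure is only required to return a trusted encoding with $G>0$.

(b) With $\nu$-noisy replies, $T=\Omega_\nu\big(\log\frac K{\delta\eta}\big)$.
\end{thm}

For fixed $\delta$ and $\eta$, noise therefore costs a factor of order $\ln\ln K$.

\subsection{Obtaining a Near-Optimal Encoding}

The audiences behind (\ref{eq:lower}) have $G^*\le2/K$. A sender who tolerates a small additive loss can give up on them, and the dependence on $K$ then disappears.

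\begin{thm}\label{thm:encode}
Under the hypotheses of Corollary~\ref{cor:closed}, with exact replies and $0<\varepsilon\le\frac18$, a deterministic procedure returns a trusted encoding in $O(\log(1/\varepsilon))$ rounds, with an absolute implied constant. Its gain is at least $G^*-\varepsilon$ unless $1-\varepsilon<S\le1$.
\end{thm}

The excluded range lies just below the threshold at which $G^*$ jumps to zero.

\section{CONCLUSIONS AND FUTURE WORK}

We have characterized the trusted error rates in the game of \cite{HL22} for any number of identities, any full-support prior and any finite audience. For suspicious audiences, trust depends on whether the quotas fit in a unit budget. The same budget governs how fast the quotas can be learned, and we have found this speed with exact and with noisy replies.

Our estimation results do not cover audiences in which some receivers presume innocence. Nor do they recover the parameters $\omega_r$, which matter when false acquittals are optimal. Finally, we treated only independent flips at a fixed rate. Boundedly rational receivers, whose replies become unreliable near indifference, would need a different analysis.

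\appendices

\section{Proofs for the Equilibrium}

\subsection{Proof of Lemma~\ref{lem:belief}}

After division by $\lambda_s^r(\Delta_I^r+\Delta_O^r)$, the advantage of $\hat x=0$ over $\hat x=1$ for $r\in R_i$ is
\[
g=\mathbf 1_{\theta=i}-\tau_r\mathbf 1_{X=0}-\omega_r\mathbf 1_{X=1}.
\]
Let $J=\Ex[g\mathbf 1_{Y=b}]=y_i-\tau_rZ-\omega_rP$ and $J_0=\Ex[g]=p_i-\tau_rH-\omega_rC$. She follows $b$ exactly when $J\ge0$, and follows $a$ exactly when $J_0-J\le0$. Together these say $J\ge J_0^+=\kappa_r$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:region}}

By Lemma~\ref{lem:belief}, an encoding is trusted exactly when $z_i+f_i\ge D_i$ for all $i$. This gives (\ref{eq:region1}). It also gives $f_i\ge(D_i-h_i)^+$ and $z_i\ge(D_i-c_i)^+$, hence (\ref{eq:region2}).

The converse is a two-supplier instance of the supply and demand theorem \cite{Gale57}, which we prove directly. Assume (\ref{eq:region}). Since $0\le D_i\le p_i$, each interval
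\[
I_i=\big[(D_i-h_i)^+,\ D_i-(D_i-c_i)^+\big]
\]
is nonempty. By (\ref{eq:region2}), the interval $\sum_iI_i$ has left end at most $P$ and right end at least $\sum_iD_i-Z$. It therefore meets $[\sum_iD_i-Z,\,P]$, which is nonempty by (\ref{eq:region1}).

Choose $f_i\in I_i$ with sum in this intersection, and put $z_i=D_i-f_i$. Then $f_i\in[0,c_i]$, $z_i\in[0,h_i]$, $\sum_if_i\le P$ and $\sum_iz_i\le Z$. Since $P\le C$ and $Z\le H$, we can raise coordinates within their ranges until the totals are exactly $P$ and $Z$. The resulting encoding is trusted.

Each constraint in (\ref{eq:region}) bounds a convex piecewise linear function by an affine one, so the region is a convex polygon. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:quota}}

(a) Silence is trusted because all $\kappa_r=0$. Since $\omega_r\ge\tau_r$, every trusted encoding has $y_i\ge\sigma_i(Z+P)$. Summing gives $Z+P\ge S(Z+P)$, so $S>1$ forces $Z+P=0$.

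When $P=0$, trust means $z_i\ge\sigma_iZ$ for all $i$, which implies $G=Z\le G_0$. If $S\le1$, a vector satisfying (\ref{eq:optz}) exists, because $\sigma_iG_0\le h_i$ and $SG_0\le G_0\le H$.

(b) We use the identity
\[
\tau_rZ+\omega_rP=\tau_rG+\frac{2\Delta_O^r}{\Delta_I^r+\Delta_O^r}P.
\]
Write $\sigma_{\mathcal B}=\sum_{i\in\mathcal B}\sigma_i>0$ and $t_{\mathcal B}=\sum_{i\in\mathcal B}t_i$. A trusted encoding has $h_i+f_i\ge\sigma_iG+2t_iP$ for $i\in\mathcal B$. Summing and using $h_i=\sigma_iG_0$,
\[
\sigma_{\mathcal B}G_0+P\ge\sigma_{\mathcal B}G+2t_{\mathcal B}P.
\]
If $t_{\mathcal B}\ge\frac12$, this gives $G\le G_0$.

Now let $t_{\mathcal B}<\frac12$ and $S<1$, and put $\gamma=(1-2t_{\mathcal B})/\sigma_{\mathcal B}>0$. For small $P>0$ take $G=G_0+\gamma P$ and $Z=G+P$. Then $Z<H$ and $P<C$. As $P\to0$, each $D_i$ tends to $\sigma_iG_0$. So for small $P$ we have $D_i<p_i$ for all $i$, $D_i<h_i$ for $i\notin\mathcal B$, and $\sum_iD_i<Z$.

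For $i\in\mathcal B$ and small $P$, the maximum defining $D_i$ is attained by the receiver defining $t_i$, since $R_i$ is finite and $G_0>0$. Hence $D_i=h_i+(\gamma\sigma_i+2t_i)P$, and $\sum_i(D_i-h_i)^+=P$. All of (\ref{eq:region}) holds, so $G^*\ge G>G_0$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:mixed}}

Here $\kappa_A=0$ and $\kappa_B=\frac12(1-\tau_B-\omega_B)>0$. Take any trusted encoding. Keeping $y$ fixed, replace $z_i$ by $\min\{y_i,\frac14\}$. This raises $Z$ and lowers $P$ by the same nonnegative amount. It preserves (\ref{eq:belief}) because $\tau_r\le\omega_r$, and it does not lower $G$.

Since $\kappa_B>0$, we have $y_A+y_B>0$. Receiver $A$ requires $y_A\ge\tau_A(y_A+y_B)$, so $y_A>y_B$. We claim that we may take $y_B\le\frac14\le y_A$.

If $y_A<\frac14$, then $P=0$. Multiply $z$ by $1/(4y_A)>1$. In the notation of the proof of Lemma~\ref{lem:belief}, this scales each $J$ by that factor and so preserves $J\ge J_0^+$.

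If $y_B>\frac14$, then $a$ is sent only in corrupt states, with masses $\frac12-y_A<\frac12-y_B<\frac14$. Scale both up until the larger equals $\frac14$. This scales each $J-J_0$ by a factor above one and so preserves $J-J_0\ge(-J_0)^+$. Both operations raise $G$, which proves the claim.

It therefore suffices to consider $(m_A,m_B,n_A,n_B)=(1-\phi,1,1,1-\psi)$ with $\phi,\psi\in[0,1]$. We must minimize $\phi+\psi$ subject to (\ref{eq:belief}), which now reads
\begin{align}
(1-\omega_A)\phi+\tau_A\psi&\ge2\tau_A-1,\label{eq:mA}\\
\omega_B\phi+(1-\tau_B)\psi&\le2\omega_B-1.\label{eq:mB}
\end{align}
The coefficients on the left of (\ref{eq:mB}) are nonnegative, so scaling $(\phi,\psi)$ down preserves it. Hence (\ref{eq:mA}) is tight at an optimum.

On that line, $\phi+\psi$ has slope $(\tau_A+\omega_A-1)/\tau_A>0$ in $\phi$, and (\ref{eq:mB}) becomes $\beta\phi\ge\alpha$. We thus want the least feasible $\phi$. If $\alpha\le0$ it is $0$, with $\psi=2-1/\tau_A\in(0,1]$. If $\alpha>0\ge\beta$ there is none. If $\alpha,\beta>0$, then $\omega_A<1$, so $\psi$ decreases in $\phi$ and is at most $1$. A feasible $\phi\ge\alpha/\beta$ then exists exactly when $\alpha/\beta$ itself is feasible. \hfill$\blacksquare$

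\subsection{Proof of Proposition~\ref{prop:mono}}

Only encodings with $G\ge(H-C)^+$ matter for $V$. Before normalization, the two belief conditions of receiver $r$ have the form
\[
\lambda_a^rG+\lambda_s^rE_b\ge0,\qquad\lambda_a^r(G-H+C)+\lambda_s^rE_a\ge0,
\]
where $E_a,E_b$ do not depend on the weights. For these encodings the coefficients of $\lambda_a^r$ are nonnegative. Both conditions therefore survive raising $\lambda_a^r$ or lowering $\lambda_s^r$. \hfill$\blacksquare$

\section{Proofs for Estimation}

\subsection{Proof of Lemma~\ref{lem:test}}

If $|x|=1$, use $w=x$. In general, start from $K$ singleton classes. While more than two classes remain, merge any two whose combined $x$-weight is at most $1$. If we stop with $m\ge3$ classes, any two have combined weight above $1$. Summing over cyclically consecutive pairs gives $m<2|x|$, and in particular $|x|>\frac32$.

Spend one round on each class. Let $w$ agree with $x$ on the class, and give the remaining weight to an identity outside it. \hfill$\blacksquare$

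\subsection{Proof of Theorem~\ref{thm:upper}(a)}

We first analyze the last two stages.

\begin{lem}\label{lem:refine}
Started from a positive probability vector $v^0$, doubling and bisection return a $\delta$-estimate. If $S\le1$ and $\sigma_i\le Uv_i^0$ for all $i$, where $U\ge1$, they use at most $6\log_2U+2\log_2(1/\delta)+20$ rounds.
\end{lem}

\begin{proof}
Doubling ends with $v\ge\sigma$, and bisection keeps each $\sigma_i$ in its interval. This proves the first claim.

Doubling takes at most $\lceil\log_2U\rceil+1$ tests. A coordinate is doubled only when it is below $\sigma_i$, so always $v_i\le v_i^0+2\sigma_i$ and $|v|\le3$. Each test thus takes at most six rounds.

Bisection takes at most $\lceil\log_2(3/\delta)\rceil$ tests. Lower endpoints never exceed the quotas, so the $k$th vector of midpoints has weight at most $1+3\cdot2^{-k}$. The first has weight $|v|/2\le\frac32$. So the second test takes at most three rounds and all others take two. Adding up gives the bound.
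\end{proof}

Screening always ends, because $x_j$ eventually reaches $1$, and it gives $u\ge\sigma$. Suppose $S\le1$, and let its tests be numbered $0,\dots,\ell$. Put $s_j=|A_{j+1}|\,x_j$ for $j<\ell$.

Every $i\in A_{j+1}$ has $\sigma_i>x_j$, so $s_j\le1$. The levels that identity $i$ refuses are below $\sigma_i\le1$ and at least double at each step, so they sum to at most $2\sigma_i$. Summing over $i$ gives $\sum_{j<\ell}s_j\le2$. Also $x_{j+1}\ge1/|A_{j+1}|=x_j/s_j$. If $\ell\ge1$, the inequality of arithmetic and geometric means gives
\[
K\ge\frac{x_\ell}{x_0}\ge\prod_{j<\ell}\frac1{s_j}\ge\Big(\frac\ell2\Big)^{\ell}.
\]
Hence $\ell\le\Psi$.

Test $0$ has weight $1$, and so does test $j+1$ when $s_j\le\frac12$. Each of these takes one round. At most three indices have $s_j>\frac12$. For those, test $j+1$ has weight at most $2s_j\le2$ and takes at most four rounds. So screening takes at most $\Psi+10$ rounds.

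Every screening test has weight at most $2$, and $\Psi\ge2$. Therefore $1\le|u|\le2(\Psi+1)\le3\Psi$. Lemma~\ref{lem:refine} with $U=|u|$ finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}(b)}

Repeat each test $O_\nu(1)$ times and take majorities. Errors are then independent, with a common probability of at most $\frac1{16}$. We first find $v\ge\sigma$ with $|v|\le6$.

Let $m=\lceil\log_2K\rceil$ and call $2^{-m},\dots,\frac12,1$ the levels. Let $a_i$ be the least level that is at least $\sigma_i$. Then $a_i\le1/K+2\sigma_i$, so $\sum_ia_i\le3$. Start from $x_i(1)=2^{-m}$ and make $N=\lceil128\ln(3K/\eta)\rceil\ge4m$ tests. After testing $x(t)$, move coordinate $i$ down one level if $i$ accepts and up one level if it refuses, staying put when no such level exists. Let $e_i(t)$ indicate a wrong reply.

\emph{Accuracy.} Consider the distance, in levels, from $x_i(t)$ to $\{a_i/2,a_i\}$. It starts at most $m$. A correct reply lowers it by one if it is positive and keeps it at zero otherwise. A wrong reply raises it by at most one. So it is positive at no more than $m+2\sum_te_i(t)$ of the tests.

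By Hoeffding's inequality, $\sum_te_i(t)\ge N/8$ has probability at most $e^{-N/128}\le\eta/(3K)$. So with probability at least $1-\eta/3$, for every $i$ more than half of the values $x_i(t)$, $t\le N$, lie in $\{a_i/2,a_i\}$. Let $v_i$ be the smaller of $1$ and twice their median. Then $a_i\le v_i\le2a_i$, as required.

\emph{Cost.} Put $V_i(t)=\max\{x_i(t),a_i\}\le1$. A correct reply halves $V_i$ if $V_i>a_i$ and leaves it at $a_i$ otherwise. A wrong reply at most doubles it. Hence
\[
V_i(t+1)\le\tfrac12V_i(t)+\tfrac12a_i+\tfrac32V_i(t)e_i(t).
\]
Let $W=\sum_{i,\,t\le N}V_i(t)$ and $F=\sum_{i,\,t\le N}V_i(t)e_i(t)$. Summing the display and using $V_i(N+1)\ge a_i=V_i(1)$ gives $W\le3N+3F$.

Given the past, the expectation of $\exp(V_i(t)e_i(t))$ is at most $1+(e-1)V_i(t)/16\le\exp(V_i(t)/8)$. Hence $\Ex[\exp(F-W/8)]\le1$. With probability at least $1-\eta/3$, we thus have $F\le W/8+\ln(3/\eta)\le W/8+N$, and so $W\le10N$. By Lemma~\ref{lem:test}, the $N$ tests then cost at most $2N+2W\le22N$ rounds before repetition. We stop if this budget is exceeded.

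\emph{Refinement.} We use the noisy binary search theorem of \cite{Feige94}: if comparisons are wrong independently with a fixed probability below $\frac12$, a number can be located in a sorted list of length $n$ with failure probability $\eta'$ using $O(\log(n/\eta'))$ comparisons.

Divide each $[0,v_i]$ into $\lceil6/\delta\rceil$ equal parts, and search for the least grid point that is at least $\sigma_i$, with $\eta'=\eta/(3K)$. Run the $K$ searches together. Each test has weight at most $6$ and costs $O_\nu(1)$ rounds. The result is a $\delta$-estimate, and the total failure probability is at most $\eta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

Given $\sigma\in[0,\frac12]^K$, let the receiver of identity $i$ have $\Delta_I=0$, $\Delta_O=\lambda_s=1$ and $\lambda_a=1-\sigma_i$. Her quota is $\sigma_i$, and (\ref{eq:belief}) reads
\begin{equation}\label{eq:hard}
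y_i\ge\sigma_iG+2P.
\end{equation}

\emph{Dependence on $\delta$.} Let $\sigma_1$ be a uniformly random multiple of $2\delta$ in $[0,\frac12]$, and let the other quotas be zero. There are at least $1/(4\delta)$ values, and no output is a $\delta$-estimate for two of them. Once the procedure's coins and any flips are fixed, only the replies of identity $1$ carry information, so at most $2^T$ outputs are possible. Hence $2^T\ge\frac23\cdot\frac1{4\delta}$, with or without noise.

\emph{Reduction to probes.} For (\ref{eq:lower}) we use only positive quotas. Recall that $y_i\le Z+P=G+2P$. If $G<0$, then (\ref{eq:hard}) fails for all $i$. If $G=0$, it does not involve $\sigma$. If $G>0$, it is equivalent to $\sigma_i\le w_i$, where $w_i=(y_i-2P)^+/G$. These numbers satisfy $|w|\le1$, since the positive terms $y_i-2P$ sum to at most $Z+P-2P=G$.

So every round can be simulated by a \emph{probe}: a vector $w\ge0$ with $|w|\le1$, answered by the bits $\mathbf 1_{\sigma_i\le w_i}$. A trusted encoding with $G>0$ yields a probe $w\ge\sigma$. So does a $\delta$-estimate when $S\le\frac12$. Count the output as probe $T+1$, replacing it by $0$ if it yields no probe. Extend the procedure arbitrarily to reply sequences that no admissible audience produces.

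\emph{Change of measure.} Let $\mu=1/(100K\ln K)$. Let $\xi_1,\dots,\xi_K$ be independent, with $\Pr(\xi_i>x)=\mu/x$ for $x\ge\mu$. Consider $K+1$ runs that use the same coins. In run $0$, probes are compared with the thresholds $\xi$. Run $i$ is the same, except that identity $i$ always refuses. Let $w^{i,t}$ be the $t$th probe of run $i$, and for $i\ge1$ put
\[
L_i^t=\max\{\mu,w_i^{i,1},\dots,w_i^{i,t}\},\qquad L_i^0=\mu.
\]
Run $i$ is independent of $\xi_i$. On the event $\xi_i>L_i^{t-1}$, runs $0$ and $i$ make the same $t$th probe. Therefore
\[
\Ex\big[w_i^{0,t}\big]\ge\Ex\big[w_i^{i,t}\mathbf 1_{\xi_i>L_i^{t-1}}\big]=\mu\,\Ex\big[w_i^{i,t}/L_i^{t-1}\big].
\]
The left sides sum over $i$ to at most $1$. Let $I$ be an independent uniformly random identity. Since $L_i^t\le L_i^{t-1}+w_i^{i,t}$,
\[
\Ex\big[L_I^t/L_I^{t-1}\big]\le1+\frac1{K\mu}=1+100\ln K.
\]
A geometric mean is at most the arithmetic mean, so
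\begin{equation}\label{eq:growth}
\Ex\big[(L_I^{T+1}/\mu)^{1/(T+1)}\big]\le1+100\ln K.
\end{equation}

\emph{The hard audience.} Set $\sigma_I=\frac14$ and $\sigma_j=\xi_j$ for $j\ne I$. For $K\ge3$, Markov's inequality gives
\begin{align*}
\Pr\Big(\sum_j\xi_j>\tfrac14\Big)&\le4K\,\Ex\big[\min\{\xi_1,\tfrac14\}\big]\\
&=\frac{1+\ln(25K\ln K)}{25\ln K}\le\frac14.
\end{align*}
Outside this event $S\le\frac12$. So the procedure succeeds with probability at least $\frac34\cdot\frac23=\frac12$.

The actual run agrees with run $I$ up to and including the first probe with $w_I\ge\frac14$. Success therefore implies $L_I^{T+1}\ge\frac14$. By (\ref{eq:growth}),
\[
\tfrac12\,(25K\ln K)^{1/(T+1)}\le1+100\ln K,
\]
and (\ref{eq:lower}) follows.

\emph{Noisy replies.} Let $\Pr_0$ be the law of the interaction when $\sigma=0$. Let $\Pr_i$ be its law when $\sigma_i=\frac14$ and the other quotas are zero. In each round only the reply of identity $i$ can have a different conditional law. So the likelihood ratio lies between $\rho^{-T}$ and $\rho^T$, where $\rho=(1-\nu)/\nu$.

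Let $E_i$ be the event that the output is a $\delta$-estimate for audience $i$. These events are disjoint, so $\Pr_0(E_i)\le1/K$ for some $i\geq1$. This gives $\frac23\le\Pr_i(E_i)\le\rho^T/K$. Similarly, $\eta\ge\Pr_1(E_0)\ge\frac23\rho^{-T}$. Together with $2^T\ge1/(6\delta)$, these bounds prove (b). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:encode}}

Run doubling and bisection from $v_i^0=h_i/H$ with $\delta=\varepsilon$. Allow the number of rounds given by Lemma~\ref{lem:refine} for $U=1/\varepsilon$. If they do not finish, or if $|\hat\sigma|>1$, return silence.

Otherwise $\sigma\le\hat\sigma$ and $|\hat\sigma|\le1$. For $g\in(0,H]$ put $x_i(g)=\min\{\hat\sigma_i,h_i/g\}$. Testing $x(g)$ takes at most two rounds, and all identities accept exactly when $g\le G_0$. Bisection on $[0,H]$ thus finds $g\in[G_0-\varepsilon,G_0]$ in $\lceil\log_2(1/\varepsilon)\rceil$ tests.

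If $g=0$, return silence. If $g>0$, return $f=0$ and any $z$ with $g\,x_i(g)\le z_i\le h_i$ and $\sum_iz_i=g$. Such a $z$ exists because $g\,|x(g)|\le g\le H$. It is trusted because $x(g)\ge\sigma$.

In every case the output is trusted and has nonnegative gain, which suffices if $S>1$ or $G_0\le\varepsilon$. If $S\le1-\varepsilon$ and $G_0>\varepsilon$, then $\sigma_i\le h_i/G_0\le v_i^0/\varepsilon$. The first phase then finishes, with $|\hat\sigma|\le S+\varepsilon\le1$. The gain is at least $G_0-\varepsilon$, which equals $G^*-\varepsilon$ by Corollary~\ref{cor:closed}. \hfill$\blacksquare$

\end{document}
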